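\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Forgiveness in a Group Public Goods Game:\\ A Short Proof for Pooled Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Groups of players take turns to fund a public good. Each group observes only its predecessor and, unless it moves first, does not know its position. Anwar, Bruno and SenGupta (2022) state that a high return supports two sequential equilibria in which defections are forgiven with an interior probability. We give a short proof, for at least three groups of at least two players each and a return below the number of players. Like the original argument, ours pools all samples containing a defection into one information set. For equal groups we choose trembles under which a defection says nothing about position, so that no posteriors have to be calculated or compared. A separate argument covers unequal groups. The pooling cannot be dropped: if equal groups condition their beliefs on the exact number of contributors, no profile of the stated form is a sequential equilibrium.

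\medskip
\noindent\textbf{Keywords}: Public Goods, Groups, Position Uncertainty, Sequential Equilibrium.

\noindent\textbf{JEL Codes}: C72, D82, H41
\end{abstract}

\section{Introduction}

A self-interested player has little reason to pay for a public good unless her payment changes what others do. Sequential play gives her such a reason, but the last mover has nobody to influence, and cooperation unravels from the end. Gallice and Monz\'on (2019) show that hiding the order of moves can stop the unraveling. When only the previous action is observed and the return is high, their equilibrium has players forgive a defection with some probability $\gamma$.

Anwar, Bruno and SenGupta (2022), henceforth ABS, replace the individual movers by groups whose members act simultaneously. One may think of a fundraiser who approaches donors in batches and tells each batch how the previous one responded. The main result of ABS, their Theorem 2, is that a high return then supports two different forgiveness probabilities. Their Theorem 3 carries this over to unequal groups.

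The closest later work is Anwar, Bruno, Foucart and SenGupta (2025), where the result is part of Proposition 2 and has essentially the same proof. We know of no other proof. It first calculates expected contributions, group by group, after each action and each kind of sample. It then derives a closed form for the posterior over positions after a defection, with an endpoint value from L'Hospital's rule. Next, a stochastic dominance lemma compares this posterior with the one held on the equilibrium path. A continuity argument finishes the proof.

We keep the last step, reduce the first to one observation, and remove the two in between. A defection is off the equilibrium path, so the beliefs it induces depend on trembles, which we are free to choose. With equal groups we choose them so that every group contains a defector with the same probability. A player then has the same uniform belief about her position whether or not she sees a defection, and the comparison of incentives comes down to $\gamma^{n-1}\le 1$, where $n$ is the group size.\footnote{The forgiving profile is due to Gallice and Monz\'on (2019). The interpretation through pivotal players and the final continuity step are from ABS; see also Palfrey and Rosenthal (1984). Starting a Markov chain from its stationary distribution is a standard device. Steady states also remove calendar time in models of community enforcement, such as that of Heller and Mohlin (2018).}

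The statement needs some care. It requires at least three groups and a return below the number of players. More importantly, a sample in ABS reports the number of contributors, whereas the posterior in their proof conditions only on the presence of a defection. We follow their proof and treat all samples with a defection as one information set. We do not prove the literal version, with Kreps--Wilson consistency imposed at each count separately, because it is false: Proposition~\ref{prop:count} refutes it for every number of groups and every common group size $n\ge2$.

Section 2 sets out the game. Section 3 states the results and contains the whole proof of the main theorem, and Section 4 relates our beliefs to those of ABS. The Appendix proves the results on unequal groups and exact counts, neither of which is used for the main theorem.

\section{The Model for Groups}

There are $N$ players and $b\ge2$ groups, which move in the order $1,\dots,b$. Group $t$ has $n_t\ge2$ seats, and $n_1+\dots+n_b=N$. Nature assigns players to seats uniformly at random and does not reveal the assignment. The members of a group choose simultaneously between contributing one unit ($C$) and defecting ($D$). Each player receives $r/N$ times the total contribution, less her own contribution. Throughout, $0<r<N$.

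Call a group \emph{complete} if all its members contribute, and \emph{incomplete} otherwise. Players sample only the preceding group, which is the case $m=1$ of ABS. With \emph{pooled samples} a player has three information sets: her group is first ($\zeta_0$), its predecessor is complete ($\zeta_C$), or its predecessor is incomplete ($\zeta_D$). With \emph{exact counts}, $\zeta_D$ is split according to the number of contributors in the preceding group.

For $\gamma\in[0,1]$, let $\sigma_\gamma$ be the profile in which every player uses
\[
\sigma_\gamma(C\mid\zeta)=
\begin{cases}
1, & \zeta\in\{\zeta_0,\zeta_C\},\\
\gamma, & \text{otherwise.}
\end{cases}
\]
We call $\sigma_\gamma$ a \emph{sequential equilibrium} (Kreps and Wilson, 1982) if it is optimal at every information set under some consistent beliefs. Beliefs are consistent if they are the limit of the Bayesian beliefs of completely mixed profiles converging to $\sigma_\gamma$. The game is finite, so any such sequence of profiles has a subsequence along which the beliefs converge. By the next lemma, only the limiting belief about position matters.

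Let $L_t$ be the expected number of defections after Group $t$ under $\sigma_\gamma$, given that Group $t$ is incomplete. A later Group $u$ then sees a defection exactly when all groups in between are incomplete, so
\begin{equation}\label{eq:L}
L_t(\gamma)=(1-\gamma)\sum_{u>t}n_u\prod_{t<v<u}(1-\gamma^{n_v}).
\end{equation}

\begin{lemma}\label{lem:gain}
Suppose that a player is in Group $t$, that the other members of her group all contribute with probability $p$, and that later groups follow $\sigma_\gamma$. Her gain from choosing $C$ rather than $D$ is
\[
\frac rN\,(1+pL_t)-1.
\]
\end{lemma}

\begin{proof}
With probability $p$ her action decides whether Group $t$ is complete, and otherwise it affects nobody's behavior. No defections follow a complete group, while $L_t$ are expected to follow an incomplete one. Her unit therefore raises the expected total by $1+pL_t$.
\end{proof}

Members of a group share a sample and randomize independently. Under $\sigma_\gamma$ we therefore have $p=1$ at $\zeta_0$ and $\zeta_C$, and $p=\gamma^{n_t-1}$ after a defection.

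\section{Results}

The theorems are numbered as in ABS.

\subsection{Symmetric groups with sample size $m=1$}

Let every group have size $n$. Then \eqref{eq:L} becomes
\[
L_t(\gamma)=n(1-\gamma)\sum_{k=0}^{b-t-1}(1-\gamma^n)^k,
\]
which is strictly decreasing in $t$ when $\gamma<1$. Write $\Lambda=(L_2+\dots+L_b)/(b-1)$.

\begin{theorem}[Pure Strategies]\label{thm:pure}
Let $b\ge3$ and $n\ge2$, and let samples be pooled. Then $\sigma_0$ is a sequential equilibrium if and only if $r\ge 2N/(N-2n+2)$.
\end{theorem}

\begin{proof}
After a defection $p=0$, so $D$ is optimal. The sample $\zeta_C$ is on the path of play and leaves positions $2,\dots,b$ equally likely. Hence $C$ is optimal there if and only if $r(1+\Lambda(0))\ge N$, where $\Lambda(0)=n(b-2)/2$. In that case $C$ is also optimal at $\zeta_0$, since $L_1\ge\Lambda$.
\end{proof}

This threshold is the one in Anwar et al.\ (2025), where it replaces the bound $r\ge2$ of ABS. We now come to the main theorem.

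\begin{theorem}[Mixed Strategies]\label{thm:mixed}
Let $b\ge3$ and $n\ge2$, and let samples be pooled. There are $r^\sharp<N$ and $\gamma^\sharp\in(0,1)$ such that $\sigma_{\gamma^\sharp}$ is a sequential equilibrium when $r=r^\sharp$. For every $r\in(r^\sharp,N)$ there are
\[
0<\gamma_r^1<\gamma^\sharp<\gamma_r^2<1
\]
such that $\sigma_{\gamma_r^1}$ and $\sigma_{\gamma_r^2}$ are both sequential equilibria.
\end{theorem}

\begin{proof}
\emph{Beliefs.} Fix $\gamma\in(0,1)$. For small $\varepsilon>0$ put $\eta=\varepsilon\gamma^n/(1-\varepsilon)$. Let each player contribute with probability $(1-\varepsilon)^{1/n}$ at $\zeta_0$, $(1-\eta)^{1/n}$ at $\zeta_C$, and $\gamma$ at $\zeta_D$. This profile is completely mixed and tends to $\sigma_\gamma$ as $\varepsilon\to0$. Whatever Nature's assignment, Group 1 is incomplete with probability $\varepsilon$. By induction so is every group, because
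\[
\varepsilon(1-\gamma^n)+(1-\varepsilon)\eta=\varepsilon .
\]
Positions $2,\dots,b$ are thus equally likely after $\zeta_C$ and after $\zeta_D$, for each $\varepsilon$ and hence in the limit.

\emph{Incentives.} By Lemma~\ref{lem:gain}, the gains from contributing at $\zeta_0$, $\zeta_C$ and $\zeta_D$ are, in this order,
\begin{equation}\label{eq:chain}
\frac rN(1+L_1)-1\;\ge\;\frac rN(1+\Lambda)-1\;\ge\;\frac rN(1+\gamma^{n-1}\Lambda)-1 .
\end{equation}
So $\sigma_\gamma$ is a sequential equilibrium whenever the last gain is zero, that is, whenever
\[
r=R(\gamma):=\frac{N}{1+\gamma^{n-1}\Lambda(\gamma)} .
\]

\emph{Two solutions.} The polynomial $\gamma^{n-1}\Lambda(\gamma)$ vanishes at $0$ and $1$, and it is positive in between because $b\ge3$. Hence $R(0)=R(1)=N$, and $R$ attains its minimum $r^\sharp<N$ at some $\gamma^\sharp\in(0,1)$. By the intermediate value theorem, $R$ takes every value in $(r^\sharp,N)$ on each side of $\gamma^\sharp$.
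\end{proof}

\begin{example}
With three groups of two, $\Lambda=1-\gamma$ and $R=6/(1+\gamma(1-\gamma))$. Thus $\gamma^\sharp=1/2$ and $r^\sharp=24/5$. At $r=5$ the proof gives the forgiveness probabilities $(1\pm1/\sqrt5)/2$.
\end{example}

The restrictions on $b$ and $r$ are implicit in ABS. If $b=2$, a player who sees a defection knows that she is last and strictly prefers $D$. If $r>N$, Lemma~\ref{lem:gain} shows that she strictly prefers $C$.

\subsection{Asymmetric groups}

Now let the sizes $n_1,\dots,n_b$ differ. The hypothesis $n\ge2$ becomes $n_t\ge2$ for all $t$.\footnote{The proof in ABS also needs this, when it takes a player's influence after a defection to vanish as $\gamma\to0$. ABS let players know their predecessor's size so that they can detect a defection, but draw no inference about position from that knowledge. Pooled samples express the same convention.} A player is in Group $t$ with prior probability $n_t/N$, so the relevant average is
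\[
\Lambda=\frac{n_2L_2+\dots+n_bL_b}{N-n_1}.
\]

\begin{theorem}[Asymmetric Groups]\label{thm:asym}
Let $b\ge3$ and $n_1,\dots,n_b\ge2$, and let samples be pooled. Then $\sigma_0$ is a sequential equilibrium if and only if $r\ge N/(1+\Lambda(0))$. Moreover, there is $r^\sharp<N$ such that, for every $r\in[r^\sharp,N)$, the profile $\sigma_\gamma$ is a sequential equilibrium for at least two values $\gamma\in(0,1)$.
\end{theorem}

The trembles used above depend on the size of a player's group, which she no longer knows. We work instead near $\gamma=0$, where the incentives at $\zeta_0$ and $\zeta_C$ are slack. Both forgiveness probabilities are then small, and they come from two different choices of trembles.

\subsection{Symmetric groups with exact counts}

Suppose that players do see the number of contributors, and give them the uniform belief about position after every count below $n$. The gains \eqref{eq:chain} are unchanged. The profiles of Theorem~\ref{thm:mixed} therefore remain optimal at every information set, with beliefs that obey Bayes' rule on the path of play. This is also what the argument of ABS gives in that game. No choice of beliefs can add Kreps--Wilson consistency.

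\begin{proposition}\label{prop:count}
Let there be $b\ge2$ groups of size $n\ge2$, let $r<N$, and let players observe exact counts. Then $\sigma_\gamma$ is not a sequential equilibrium for any $\gamma\in(0,1)$.
\end{proposition}

The reason is that a lone defection may be a fresh tremble, while a count of zero points to an earlier one. A player who sees zero thus expects to be later in the sequence, and she cannot be indifferent at both counts.

\section{Remarks}

The beliefs in the proof of Theorem~\ref{thm:mixed} differ from those of ABS, but one more inequality recovers their equilibria too. Equal trembles at $\zeta_0$ and $\zeta_C$ give position $t$ a weight after $\zeta_D$ proportional to $\sum_{k=0}^{t-2}(1-\gamma^n)^k$, with one term for each group in which the defections may have begun. This is the posterior of ABS. Let $\widetilde\Lambda$ be the mean of $L_t$ under it. The weights rise with $t$ while $L_t$ falls, so $\widetilde\Lambda\le\Lambda$ by Chebyshev's sum inequality. The last two steps of our proof then apply with $\gamma^{n-1}\widetilde\Lambda$ in place of $\gamma^{n-1}\Lambda$.

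This replacement can only raise $R$. Our threshold $r^\sharp$ in Theorem~\ref{thm:mixed} is therefore no larger than that of ABS, and the shorter proof covers every return that theirs does.

\section*{References}
\begin{enumerate}
\item Anwar, C. M. S., Bruno, J., Foucart, R., \& SenGupta, S. (2025). Efficient public good provision between and within groups. \emph{Games and Economic Behavior}, 150, 183--190. arXiv:2303.10514.
\item Anwar, C. M. S., Bruno, J., \& SenGupta, S. (2022). A group public goods game with position uncertainty. arXiv:2210.08328.
\item Gallice, A., \& Monz\'on, I. (2019). Co-operation in social dilemmas through position uncertainty. \emph{Economic Journal}, 129(621), 2137--2154.
\item Heller, Y., \& Mohlin, E. (2018). Observations on cooperation. \emph{Review of Economic Studies}, 85(4), 2253--2282.
\item Kreps, D. M., \& Wilson, R. (1982). Sequential equilibria. \emph{Econometrica}, 50(4), 863--894.
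\item Palfrey, T. R., \& Rosenthal, H. (1984). Participation and the provision of discrete public goods: A strategic analysis. \emph{Journal of Public Economics}, 24(2), 171--193.
\end{enumerate}

\section{Appendix: Proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:asym}}]
The samples $\zeta_0$ and $\zeta_C$ are on the path of play, and the mean of $pL_t$ at them is $L_1$ and $\Lambda$, respectively. Since $L_t(0)=n_{t+1}+\dots+n_b$, we have $L_1(0)\ge\Lambda(0)>0$. The claim about $\sigma_0$ follows as in Theorem~\ref{thm:pure}.

For the mixed equilibria, write
\[
Q_{s,t}=\prod_{s<v<t}(1-\gamma^{n_v}),\qquad B_s=\sum_{t>s}n_tQ_{s,t},
\]
so that $L_s=(1-\gamma)B_s$. Fix $\gamma\in(0,1)$ and $a\in\{1,2\}$. Perturb $\sigma_\gamma$ by letting players defect with probability $a\varepsilon$ at $\zeta_0$ and $\varepsilon$ at $\zeta_C$. Put $w_1=an_1$ and $w_s=n_s$ for $s\ge2$. Summing over the group $s$ that begins the current run of incomplete groups, Group $t$ sees $\zeta_D$ with probability $\varepsilon\sum_{s<t}w_sQ_{s,t}+O(\varepsilon^2)$.

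The limiting belief after $\zeta_D$ is thus proportional to $n_t\sum_{s<t}w_sQ_{s,t}$. These weights add up to $S_a=\sum_sw_sB_s$, a polynomial in $\gamma$ that is positive on $[0,1]$. The mean of $pL_t$ after $\zeta_D$ is
\[
f_a(\gamma)=\frac1{S_a}\sum_{1\le s<t\le b}w_sQ_{s,t}\,n_t\gamma^{n_t-1}L_t
=-(1-\gamma)\frac{S_a'}{S_a},
\]
because the product rule gives $B_s'=-\sum_{t>s}Q_{s,t}\,n_t\gamma^{n_t-1}B_t$. The first expression shows that $f_a(0)=0$, and its term with $(s,t)=(1,2)$ shows that $f_a>0$ on $(0,1)$.

The rational functions $f_1$ and $f_2$ are not identical. If they were, $S_2=cS_1$ for a constant $c$. Now $S_a=an_1B_1+T$, where $T=\sum_{s\ge2}n_sB_s$ is nonzero and has degree $\deg B_1-n_2$. The leading coefficients would give $c=2$, and hence $T=0$, a contradiction.

So $f_1$ and $f_2$ agree at only finitely many points, and we can choose $\bar\gamma\in(0,1)$ such that
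\[
f_1\ne f_2\quad\text{and}\quad\max\{f_1,f_2\}<\min\{L_1,\Lambda\}\qquad\text{throughout }(0,\bar\gamma].
\]
Define $r^\sharp<N$ by $N/r^\sharp-1=\min\{f_1(\bar\gamma),f_2(\bar\gamma)\}$. For $r\in[r^\sharp,N)$ and each $a$, the intermediate value theorem gives $\gamma_r^a\in(0,\bar\gamma]$ with $f_a(\gamma_r^a)=N/r-1$. By Lemma~\ref{lem:gain}, players are then indifferent at $\zeta_D$ and prefer $C$ at $\zeta_0$ and $\zeta_C$. Thus $\sigma_{\gamma_r^a}$ is a sequential equilibrium. Finally, $\gamma_r^1\ne\gamma_r^2$ because $f_1\neq f_2$ throughout $(0,\bar\gamma]$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:count}}]
A player who is sure to be last strictly prefers $D$, which settles $b=2$. Let $b\ge3$, and suppose that some sequence of completely mixed profiles, not necessarily symmetric, supports $\sigma_\gamma$ as a sequential equilibrium.

Fix a player $i$. Along the sequence, let $\varepsilon_0$ and $\varepsilon_1$ be the probabilities of defecting at $\zeta_0$ and at $\zeta_C$, averaged over the other players. Put $\varepsilon=\varepsilon_0+\varepsilon_1$, and pass to a subsequence on which $\varepsilon_0/\varepsilon$ tends to some $\alpha\in[0,1]$. With $q=1-\gamma^n$, define $x_t$ and $y_t$ for $2\le t\le b$ by
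\[
x_2=\alpha,\quad x_3=\dots=x_b=1-\alpha,\qquad y_2=0,\quad y_{t+1}=x_t+qy_t .
\]

Given that $i$ is in Group $t$, each earlier seat holds a uniformly chosen other player. Two or more defections at $\zeta_0$ or $\zeta_C$ occur before her turn with probability $O(\varepsilon^2)$. Hence the probability that Group $t-1$ saw no defection but is incomplete is $n\varepsilon(x_t+o(1))$. Outside an event of probability $O(\varepsilon^2)$, it then has exactly one defector. By induction on $t$, the probability that Group $t-1$ did see a defection is $n\varepsilon(y_t+o(1))$. After division by $n\varepsilon$, the probabilities that $i$ sees the counts $n-1$ and $0$ therefore tend to
\[
x_t+n\gamma^{n-1}(1-\gamma)\,y_t\qquad\text{and}\qquad(1-\gamma)^n\,y_t,
\]
respectively.

Let $X=\sum_tx_t>0$ and $Y=\sum_ty_t$. If $Y=0$, then $b=3$ and $\alpha=0$. In that case $i$ is sure to be last after the count $n-1$ and will not mix. Hence $Y>0$. Her belief after the count $0$ is $y/Y$, and her belief after the count $n-1$ is a mixture of $x/X$ and $y/Y$ with positive weight on $x/X$. By Lemma~\ref{lem:gain}, indifference at both counts requires
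\begin{equation}\label{eq:both}
\sum_{t=2}^b d_tL_t=0,\qquad\text{where } d_t=\frac{y_t}{Y}-\frac{x_t}{X}.
\end{equation}

Summing the recursion for $y$ gives $Y\le X+qY$. For $3\le t<b$ we have $x_{t+1}=x_t$, and so
\[
d_{t+1}-qd_t=x_t\Big(\frac1Y-\frac{1-q}{X}\Big)\ge0 .
\]
Since also $d_2\le0$, the sequence $d$ stays positive once it is positive. It sums to zero, and it is negative at the first $t$ with $x_t>0$, where $y_t=0$. So there is $\tau\le b$ with $d_t\le0$ for $t<\tau$ and $d_t>0$ for $t\ge\tau$. As $L_t$ is strictly decreasing in $t$,
\[
\sum_{t=2}^bd_tL_t=\sum_{t=2}^bd_t(L_t-L_\tau)<0,
\]
which contradicts \eqref{eq:both}.
\end{proof}

\end{document}
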